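\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Cheap Bandits Without Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit CheapUCB, an algorithm of Hanawal, Saligrama, Valko and Munos that saves sensing cost by observing \emph{neighborhood averages} of a smooth reward on a graph. Its published analysis controls the loss from averaging through a higher-order Cheeger inequality and a partition of the graph into expanders, or else through an extra assumption on the reward. We show that one application of the Cauchy--Schwarz inequality to the \emph{edges at the best node} does better. The resulting proof takes about a page, concentration included. It gives both cases of their regret theorem at once, with no eigenvalue gap, no extra assumption and a smaller additive term. We also correct two slips in the constants of the published statement, and show by example that corrections are needed.
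\end{abstract}

\section{Introduction}

In a sensor network it can cost less to measure the mean of a field over a region than its value at one point. \citet{hanawal} model this situation as a bandit problem on a graph, in which an action returns the average reward of a node and some of its neighbors. Their algorithm, CheapUCB, begins with wide averages and narrows them over time. Their main result (Theorem~2 of that paper) says that it saves about a quarter of the cost of sensing single nodes, while adding one term to the regret bound of SpectralUCB \citep{valko14}.

The added term pays for a \emph{bias}: the average around the best node can be lower than the reward of that node. The published analysis bounds the bias in two separate cases. When the Laplacian has a large eigenvalue gap, it partitions the graph into expanders and applies an isoperimetric inequality inside one part. For other graphs it assumes a bound on the bias and sums that bound over the stages of the algorithm.

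Our approach rests on two observations. First, a reward of smoothness norm at most $c$ has bias at most $c/2$ on every graph. Second, no Laplacian eigenvalue exceeds twice the maximum degree, so the definition of the \emph{effective dimension} bounds the horizon $T$ from above. Unless the regularization is so large that the theorem is immediate, the total bias $cT/2$ is then already smaller than both published terms.

\section{Related Work}

The analysis of optimistic linear bandits goes back to \citet{auer} and \citet{dani}. We follow the version of \citet{abbasi}, whose confidence bound uses the method of mixtures \citep{pena}. \citet{valko14} adapted it to graphs and introduced the effective dimension. Our Lemmas~\ref{lem:det} and~\ref{lem:conf} and the optimism step are due to these authors, and we prove them in full. The one shortcut we take there is a standard one: Hadamard's inequality replaces the argument of \citet[Lemmas 4 and 5]{valko14} that a determinant is maximized by actions aligned with the axes.

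The closest work is \citet{hanawal}, whose bias estimate relies on the theorems of \citet{lee} and \citet{partition}. The later accounts of \citet{valko16} and \citet{kocak} report the guarantee for CheapUCB, and we know of no other proof of it. The estimate we use instead is a form of the familiar fact that adjacent nodes have effective resistance at most one. Our supplementary Proposition~\ref{prop:conn} adapts a thresholding argument of \citet[Lemma 3.1]{kwok}; see \citet{diam} for a related bound on the diameter.

Our contribution is to show that this elementary estimate suffices. It removes the partitioning theorem, the Cheeger inequalities, the stagewise regret sums and the special hypotheses of both cases.

\section{Problem Setup}

We use the model of \citet{hanawal}. The graph $G$ is undirected and unweighted, with $N$ nodes and degrees at most $\kappa$, where $\kappa\ge1$. Its Laplacian is $L=Q\Lambda_LQ'$, where $Q$ is orthogonal with columns $q_1,\dots,q_N$ and the diagonal matrix $\Lambda_L$ lists the eigenvalues in nondecreasing order. A prime denotes transposition, and $\|x\|_V^2=x'Vx$. All eigenvalues lie in $[0,2\kappa]$, because
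\begin{equation}\label{eq:lap}
x'Lx=\sum_{i\sim j}(x_i-x_j)^2\le\sum_{i\sim j}2(x_i^2+x_j^2)\le2\kappa\|x\|^2 .
\end{equation}

\subsection{Reward function}
The mean rewards of the nodes form the vector $f=Q\alpha^*$, with $\alpha^*$ unknown. Let $i^*$ be a node that maximizes $f$, and let $\Delta=\max f-\min f$.

\subsection{Probes and their cost}
The probe $s_i^w\in\mathbb R^N$ of width $w$ puts mass $1/w$ on node $i$ and on each of $w-1$ designated neighbors of $i$. Let $\mathcal S_w=\{s_1^w,\dots,s_N^w\}$. A probe $s$ has graph Fourier transform $\tilde s=Q's$, with $\|\tilde s\|\le1$, and mean reward $F(s)=s'f=\tilde s'\alpha^*$. Its cost is
\[
C(s_i^w)=\frac{w-1}{w^2}\Big(1-\frac1N\Big)+\frac1{w^2}\le\frac1w .
\]

\subsection{Learning setting and performance metrics}
In round $t\le T$ the learner uses past observations to choose a probe $s_t$, and observes $r_t=F(s_t)+\varepsilon_t$. The noise is independent of the past and of $s_t$, and for some $R>0$ it satisfies $\mathbb Ee^{\theta\varepsilon_t}\le e^{\theta^2R^2/2}$ for all real $\theta$. No average exceeds $f(i^*)$, so the regret and the total cost are
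\[
R_T=\sum_{t=1}^T\big(f(i^*)-F(s_t)\big),\qquad C_T=\sum_{t=1}^TC(s_t).
\]

\section{Node Actions: Spectral Bandits}

Fix $\lambda>0$ and $\delta\in(0,1)$. Put $\Lambda=\Lambda_L+\lambda I=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $\ell=\log(1+T/\lambda)$. The smoothness assumption is that, for a known $c>0$,
\begin{equation}\label{eq:smooth}
\|\alpha^*\|_\Lambda^2=\sum_{i\sim j}\big(f(i)-f(j)\big)^2+\lambda\|f\|^2\le c^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:range}
\Delta\le\sqrt2\,\|f\|\le c\sqrt{2/\lambda}.
\end{equation}

\begin{defn}[Effective dimension, as in \citealp{hanawal}]
The effective dimension is the integer $d$ for which
\begin{equation}\label{eq:dim}
(d-1)\lambda_d\le T/\ell<d\lambda_{d+1}.
\end{equation}
\end{defn}

Only the right-hand inequality enters our upper bounds. Define
\[
V_t=\Lambda+\sum_{k<t}\tilde s_k\tilde s_k',\qquad
\hat\alpha_t=V_t^{-1}\sum_{k<t}r_k\tilde s_k,\qquad
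\beta=2R\sqrt{d\ell+2\log(1/\delta)}+c,
\]
and the index $U_t(s)=\tilde s'\hat\alpha_t+\beta\|\tilde s\|_{V_t^{-1}}$. SpectralUCB maximizes $U_t$ over $\mathcal S_1$, at total cost $T$. For mean rewards in $[-1,1]$, \citet{valko14} bound its regret by $4(\beta+1)\sqrt{dT\ell}$ with probability at least $1-\delta$. We quote this only for comparison.

\section{Group Actions: Cheap Bandits}

\subsection{Local smoothness}

The following bound on the bias takes the place of the partitioning argument.

\begin{proposition}\label{prop:local}
Under \eqref{eq:smooth}, every probe satisfies $|f(i)-F(s_i^w)|\le c/2$.
\end{proposition}

For comparison, let $c'=56\kappa\sqrt{2\kappa}\,c$. In their case (i), \citet{hanawal} assume that $\lambda_{d+1}/\lambda_d$ is at least of order $d^2$, and bound the bias by $c'd/\lambda_{d+1}$. Whenever $\lambda\le2\kappa$, we have $\lambda_{d+1}\le4\kappa$, and that bound is at least $14\sqrt{2\kappa}\,cd$. In their case (ii), they assume
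\begin{equation}\label{eq:extra}
|f(i^*)-F(s_{i^*}^w)|\le c'\sqrt T\,w/\lambda_{d+1}.
\end{equation}
The terms that they add to the regret bound in the two cases are
\[
B_1=c'd^2\log_2(T/2)\,\ell,\qquad B_2=c'd\sqrt{T/4}\,\log_2(T/2)\,\ell .
\]

\subsection{Algorithm: CheapUCB}

Let $T\ge2$ and $J=\lceil\log_2T\rceil$. Stage $j<J$ consists of the rounds $2^{j-1}\le t<2^j$, and stage $J$ consists of the rounds $2^{J-1}\le t\le T$. In stage $j$, CheapUCB uses the width $w_t=J-j+1$ and plays
\[
s_t\in\arg\max_{s\in\mathcal S_{w_t}}U_t(s).
\]
These probes exist when all degrees are at least $J-1$. Remark~\ref{rem:cap} covers smaller degrees.

\begin{thm}\label{thm:main}
Assume \eqref{eq:smooth}, and let $\bar\beta=\max\{\beta,\Delta/2\}$. With probability at least $1-\delta$, CheapUCB satisfies
\[
R_T\le4\bar\beta\sqrt{dT\ell}+2c\kappa d\ell ,
\]
where the second term can be dropped if $T=2$. Its cost satisfies
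\[
C_T\le\sum_{t=1}^T\frac1{w_t}\le
\begin{cases}
3T/4+1/2&\text{for all }T\ge2,\\
3T/4-1/2&\text{for }T\ge17.
\end{cases}
\]
\end{thm}

Both cases of the original theorem follow, without their special hypotheses.

\begin{corol}\label{cor:orig}
Assume \eqref{eq:smooth} and that the mean rewards lie in $[-1,1]$. With probability at least $1-\delta$,
\[
R_T\le4\max\{\beta,1\}\sqrt{dT\ell}+\min\{B_1,B_2\}.
\]
If $\lambda\ge1/2$, then $\max\{\beta,1\}$ can be replaced by $\beta$.
\end{corol}

Appendices~\ref{app:local} and~\ref{app:main} contain the complete proofs of these results.

\subsection{The published constants}

Our statements differ from the printed Theorem~2 of \citet{hanawal} in two places. In both, the printed version is false in general.

\paragraph{Regret.}
The printed leading factor is $4\beta=8R\sqrt{d\ell+2\log(1/\delta)}+4c$, but the proof given there ends with $4\beta+4$, as for SpectralUCB. Our factor $4\max\{\beta,1\}$ is always below $4\beta+4$, and we obtain $4\beta$ whenever $\beta\ge1$ or $\lambda\ge1/2$.

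To see that $4\beta$ can fail, fix $T\ge3$, $n\ge J$ and $\delta<1/2$. Let $G$ consist of two disjoint $n$-cliques, with $f=1$ on one and $f=0$ on the other. Take zero noise, $R=\sqrt\lambda$ and $c=\sqrt{n\lambda}$, and let $\lambda\to0$. Then \eqref{eq:smooth} and \eqref{eq:extra} hold, $d=2$ for small $\lambda$, and $\lambda_3/\lambda_2\to\infty$. Both printed bounds are $O(\sqrt\lambda\log(1/\lambda))$ and tend to zero. However, the first probe does not depend on which clique is the good one. For one of the two choices, therefore, $R_T\ge1$ with probability at least $1/2$.

This graph is disconnected. For completeness, we also recover the printed factor on connected graphs. The following result is not used in the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:orig}.

\begin{proposition}\label{prop:conn}
If $G$ is connected, $T\ge3$ and \eqref{eq:smooth} holds, then every sequence of probes satisfies
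$R_T\le4\beta\sqrt{dT\ell}+\min\{B_1,B_2\}$.
\end{proposition}

\paragraph{Cost.}
The printed intermediate sum $\sum_{j<J}2^{j-1}/(J-j+1)$ omits the last stage, which the original proof includes. The final bound $3T/4-1/2$ needs a restriction on $T$. At $T=3$, for example, the last stage alone costs $2>7/4$.

\section{Conclusion}

The guarantee for CheapUCB follows from the usual optimism argument and an estimate on the edges at one node. The proof also shows how to read that guarantee. For $\lambda\le2\kappa$, inequality \eqref{eq:dim} forces $\kappa d\ell>T/4$, so the dependence on the degree inside $c'$ matters. Indeed, on connected graphs the published regret bounds hold for every policy. Explaining the good behavior of CheapUCB in experiments will require a finer measure of the bias.

\appendix

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $j$ range over the $w-1$ neighbors used by the probe. By Cauchy--Schwarz and \eqref{eq:smooth},
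\[
|f(i)-F(s_i^w)|=\frac1w\Big|\sum_j\big(f(i)-f(j)\big)\Big|\le\frac{\sqrt{w-1}}{w}\,c\le\frac c2 .
\]

\section{Analysis of CheapUCB}\label{app:main}

We use three textbook facts. For a positive definite matrix $V$, we have $\det(V+xx')=(1+x'V^{-1}x)\det V$, and $\det V\le\prod_iV_{ii}$ (Hadamard's inequality). A nonnegative supermartingale started at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$ (Ville's inequality).

Write $u_t=\|\tilde s_t\|^2_{V_t^{-1}}$.

\begin{lemma}\label{lem:det}
$\sum_{t=1}^T\log(1+u_t)=\log(\det V_{T+1}/\det\Lambda)\le2d\ell$.
\end{lemma}

\begin{proof}
The equality telescopes from $\det V_{t+1}=(1+u_t)\det V_t$. The diagonal entries of $V_{T+1}$ are $\lambda_i+\tau_i$, where $\tau_i\ge0$ and $\sum_i\tau_i=\sum_t\|\tilde s_t\|^2\le T$. Apply Hadamard's inequality, split the sum after $i=d$, and use \eqref{eq:dim}:
\[
\log\frac{\det V_{T+1}}{\det\Lambda}\le\sum_{i=1}^N\log\Big(1+\frac{\tau_i}{\lambda_i}\Big)\le d\ell+\frac T{\lambda_{d+1}}\le2d\ell .\qedhere
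\]
\end{proof}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, we have $\|\hat\alpha_t-\alpha^*\|_{V_t}\le\beta$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $\xi_t=\sum_{k<t}\varepsilon_k\tilde s_k$. For each $x\in\mathbb R^N$, the noise assumption makes
$\exp\big(x'\xi_t/R-\frac12\sum_{k<t}(x'\tilde s_k)^2\big)$
a nonnegative supermartingale started at $1$. So is its average over $x\sim\mathcal N(0,\Lambda^{-1})$, which by completing the square equals
\[
\Big(\frac{\det\Lambda}{\det V_t}\Big)^{1/2}\exp\Big(\frac{1}{2R^2}\|\xi_t\|^2_{V_t^{-1}}\Big).
\]
Since $\det V_t\le\det V_{T+1}$, Ville's inequality and Lemma~\ref{lem:det} show that, with probability at least $1-\delta$,
\[
\|\xi_t\|_{V_t^{-1}}\le R\sqrt{2d\ell+2\log(1/\delta)}\le\beta-c\qquad\text{for all }t\le T .
\]
Finally, $\hat\alpha_t-\alpha^*=V_t^{-1}(\xi_t-\Lambda\alpha^*)$, and $V_t\succeq\Lambda$ gives $\|\Lambda\alpha^*\|_{V_t^{-1}}\le\|\alpha^*\|_\Lambda\le c$.
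\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Optimism.}
Work on the event of Lemma~\ref{lem:conf}, and let $p_t=s_{i^*}^{w_t}$. This probe is available in round $t$, so
\[
F(p_t)\le U_t(p_t)\le U_t(s_t)\le F(s_t)+2\beta\sqrt{u_t}.
\]
Also $F(p_t)-F(s_t)\le\Delta$. Hence
\[
F(p_t)-F(s_t)\le2\bar\beta\sqrt{\min\{1,u_t\}}\le2\bar\beta\sqrt{2\log(1+u_t)}.
\]
Summing with Cauchy--Schwarz and Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:split}
R_T\le4\bar\beta\sqrt{dT\ell}+\sum_{t=1}^T\big(f(i^*)-F(p_t)\big).
\end{equation}

\paragraph{Bias.}
By Proposition~\ref{prop:local}, the sum in \eqref{eq:split} is at most $cT/2$. It vanishes if $T=2$, since all widths are then $1$. Let $\mu=\lambda_{d+1}-\lambda$. Then $\mu\le2\kappa$ by \eqref{eq:lap}, and $T<(\lambda+\mu)d\ell$ by \eqref{eq:dim}.

If $\lambda<\mu$, then
\begin{equation}\label{eq:horizon}
T<2\mu d\ell\le4\kappa d\ell ,
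\end{equation}
so $cT/2\le2c\kappa d\ell$, as required. If $\lambda\ge\mu$, then $T<2\lambda d\ell$, and \eqref{eq:range} alone gives
\begin{equation}\label{eq:trivial}
R_T\le T\Delta\le cT\sqrt{2/\lambda}\le2c\sqrt{dT\ell}\le4\beta\sqrt{dT\ell}.
\end{equation}

\paragraph{Cost.}
The first $2^{J-1}-1\ge T/2-1$ rounds have width at least $2$. Therefore
\[
C_T\le\sum_{t=1}^T\frac1{w_t}\le T-\frac12\Big(\frac T2-1\Big)=\frac{3T}4+\frac12 .
\]
If $T\ge17$, then $J\ge5$, and the first seven rounds have width at least $3$. They lower this bound by a further $7(\frac12-\frac13)>1$. \qed

\subsection{Proof of Corollary~\ref{cor:orig}}

Since $\Delta\le2$, we have $\bar\beta\le\max\{\beta,1\}$. If $\lambda\ge1/2$, then \eqref{eq:range} gives $\Delta/2\le c\le\beta$, so $\bar\beta=\beta$. For $T=2$ the additive term is absent and $B_1=B_2=0$. For $T\ge3$, both $\log_2(T/2)$ and $\sqrt{T/4}$ exceed $1/2$, so $\min\{B_1,B_2\}\ge c'd\ell/4\ge2c\kappa d\ell$. \qed

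\begin{remark}[Small degrees]\label{rem:cap}
When the widest probes do not exist, \citet{hanawal} cap the widths at a smaller value. Our regret proof is unaffected by any cap, and our cost proof is unaffected by a cap of at least $3$. With cap $2$ it gives $3T/4+1/2$. The bound $3T/4-1/2$ fails in that case, since for $T=2^J-1$ the cost tends to $3T/4+1/4$ as $N\to\infty$. With cap $1$ the algorithm is SpectralUCB.
\end{remark}

\begin{remark}[Other constants]
Suppose that \eqref{eq:extra} is known with some smaller constant in place of $c'$. The widths greater than $1$ add up to at most $\sum_{w=2}^Jw2^{J-w}\le3T$. By \eqref{eq:dim}, the sum in \eqref{eq:split} is then at most $3c'd\sqrt T\ell$. For $T\ge128$ this is at most $B_2$, evaluated with that smaller constant.
\end{remark}

\section{Proof of Proposition~\ref{prop:conn}}

Inequality \eqref{eq:trivial} holds for every sequence of probes, so we may assume $\lambda<\mu$. We bound $\Delta$ and use $R_T\le T\Delta$.

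For an edge $uv$, let $I_{uv}$ be the interval with endpoints $f(u)$ and $f(v)$. For an interval $I$, define
\[
E(I)=\sum_{u\sim v}|I_{uv}|\,|I\cap I_{uv}|,
\]
where $|\cdot|$ denotes length. By \eqref{eq:smooth}, the values of $E$ on intervals with disjoint interiors add up to at most $c^2$. Put $h=2c/\sqrt{d\mu}$ and $x_0=\min f$. For as long as possible, let $x_k$ be the least value of $f$ greater than $x_{k-1}+h$.

We claim that $x_{2d}$ does not exist. Otherwise, among the $2d$ intervals $I_k=[x_{k-1},x_k]$ there are $d$, indexed by a set $K$, with $E(I_k)\le c^2/d$. Choose $d+1$ coefficients, not all zero, such that
\[
g(v)=b_0+\sum_{k\in K}b_k\frac{|I_k\cap(-\infty,f(v)]|}{|I_k|}
\]
is orthogonal to $q_1,\dots,q_d$. Then $g'Lg\ge\mu\|g\|^2$. Take nodes $v_k$ with $f(v_k)=x_k$. We have $b_0=g(v_0)$ and $b_k=g(v_k)-g(v_{k-1})$ for $k\in K$. Thus $g\ne0$ and $\sum_{k\in K}b_k^2\le4\|g\|^2$. On each edge, Cauchy--Schwarz gives
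\[
\big(g(u)-g(v)\big)^2\le|I_{uv}|\sum_{k\in K}\frac{b_k^2}{|I_k|^2}\,|I_k\cap I_{uv}| .
\]
Summing over the edges and using $|I_k|>h$, we reach the contradiction
\[
g'Lg\le\sum_{k\in K}\frac{b_k^2E(I_k)}{|I_k|^2}<\frac{4c^2}{dh^2}\|g\|^2=\mu\|g\|^2 .
\]

The values of $f$ are therefore covered by at most $2d$ intervals $[x_k,x_k+h]$. Since $G$ is connected, each gap $I$ between consecutive intervals lies inside some $I_{uv}$, and so $|I|^2\le E(I)$. By Cauchy--Schwarz, the gaps have total length at most $c\sqrt{2d}$. Using $\mu\le2\kappa$ and $\kappa\ge1$, we get
\[
\Delta\le2dh+c\sqrt{2d}\le6c\sqrt{\kappa d/\mu}.
\]
By \eqref{eq:horizon},
\begin{equation}\label{eq:last}
R_T\le T\Delta\le6\sqrt{2\kappa}\,cd\sqrt{T\ell}\le\frac{c'd\sqrt{T\ell}}{8\kappa}.
\end{equation}
Since $T<4\kappa d\ell$, the right side of \eqref{eq:last} is at most $c'd^2\ell/4\le B_1$. Since $\lambda<2\kappa$, we also have $\kappa^2\ell\ge\kappa\log(1+1/\kappa)\ge\log2>1/4$. Thus $1/\kappa\le2\sqrt\ell$, and the right side of \eqref{eq:last} is at most $c'd\sqrt T\ell/4\le B_2$. \qed

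\end{document}
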